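# One Exact Sample Modulus for All Vapnik-Červonenkis Classes Generating a Given σ-Field

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\mathscr C$ be a countable Vapnik-Červonenkis class with infinitely many members that are distinct modulo $P$-null sets. An exact modulus of continuity, in the lim sup sense, is found for the Brownian bridge indexed by $\mathscr C$. It depends only on the masses of the atoms of $\sigma(\mathscr C)$. Under conditions on the range of increments, it is also exact for the empirical process. If $P$ is not purely atomic on $\sigma(\mathscr C)$, the modulus is Lévy's, and the least possible constant in dimension $d$ is $(2/d)^{1/2}$. The same atoms determine the cutoff for almost sure convergence of $P_n/P$ on symmetric differences. Without the Vapnik-Červonenkis property the lower bound for the modulus fails.

## I. Introduction

Consider independent observations $X_1,X_2,\dots$ from a law $P$ on $(X,\mathscr A)$, with empirical measure $P_n$. Write $\nu_n=n^{1/2}(P_n-P)$, and let $G_P$ be the centered Gaussian process with the covariance of $\nu_n$. A class $\mathscr C\subset\mathscr A$ *shatters* a finite set $F$ if every subset of $F$ has the form $F\cap C$ with $C\in\mathscr C$. The *dimension* of $\mathscr C$ is the largest size of a shattered set, and $\mathscr C$ is a *VC class* if its dimension is finite. Put
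$$\rho=\rho(C,D)=P(C\triangle D),\qquad Lx=\log\max(x,e).$$
The symbol $\limsup_{\rho\to0}$ denotes the limit as $\varepsilon\to0$ of the supremum over pairs in $\mathscr C$ with $0<\rho\le\varepsilon$.

By results of Dudley (1973, 1978), every VC class satisfies
$$\limsup_{\rho\to0}\frac{|G_P(C)-G_P(D)|}{(\rho L\rho^{-1})^{1/2}}<\infty\quad\text{a.s.}\tag{1.1}$$
Alexander (1987, Theorem 4.1) proved the analog for $\nu_n$. We ask how far these bounds can be improved for a given class and law.

Known matching lower bounds require additional structure. For intervals $[0,x]$ and the uniform law, the lim sup in (1.1) is Lévy's constant $2^{1/2}$. For orthants in $[0,1]^d$ it is $(2d)^{1/2}$ (Orey and Pruitt 1973). Empirical results for intervals and rectangles are due to Stute (1982, 1984) and Mason et al. (1983). Meerschaert et al. (2013) treat Gaussian fields under a local nondeterminism condition.

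For general sets, Alexander (1986, 1987) obtained local moduli at the empty set from a *capacity function*, which is roughly $t^{-1}$ times the probability of the union of all members of size at most $t$. His lower bounds for $\nu_n$ assume that the class is *full*, meaning that it has almost as many nearly disjoint members of each size as the capacity allows. The majorizing measure theorem (Talagrand 1987) describes the expected oscillation of any Gaussian process, but through a functional that must be evaluated anew for each class.

We show that, among VC classes, only the generated σ-field matters. Let $p_1,p_2,\dots$ be the masses of the atoms of $P$ on $\sigma(\mathscr C)$, and let $p_0=1-\sum_{j\ge1}p_j$. Define
$$K(t)=\frac{p_0}{t}+\sum_{j\ge1}\min\Big(1,\frac{p_j}{t}\Big),\qquad q(t)=(t\,LK(t))^{1/2},\tag{1.2}$$
$$R=\limsup_{\rho\to0}\frac{|G_P(C)-G_P(D)|}{q(\rho(C,D))}.\tag{1.3}$$
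Up to constants, $K(1/n)$ is the expected number of occupied cells in the urn scheme of Karlin (1967).

Our main result is that $0<R<\infty$ for every VC class that is infinite modulo null sets. No fullness, geometry or regularity of $P$ is assumed. We give bounds for $R$ in terms of the dimension, the dual growth exponent and the decay of the $p_j$. We also construct classes attaining these bounds for dimensions $d\ge2$ and integer dual exponents below $2^d$.

Finiteness of $R$ is close to Alexander's theory, since $K$ dominates the capacity of every subclass of $\sigma(\mathscr C)$ up to a constant. Positivity has two sources. A class that generates a rich σ-field must have many separated members. In a VC class, a few small regions of $X$ cannot distinguish all these members, so the increments must be spread over many regions. Outside VC classes the second step fails, and the process can be much *smoother*.

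Throughout, $\mathscr C$ is countable and has infinitely many members that are distinct modulo null sets. Countability only avoids measurability questions. The lower bounds extend to any VC class by passing to a countable dense subclass.

## II. Two Inequalities

Let $N(t)$ be the largest number of members of $\mathscr C$ at mutual $\rho$-distances at least $t$. Let $\pi(n)$ be the largest number of nonempty cells into which $n$ members of $\mathscr C$ divide $X$. Our usual assumption is
$$\mathscr C\text{ has dimension at most }d,\quad\text{and}\quad\pi(n)=O(n^\delta)\text{ with }\delta\ge1.\tag{2.1}$$
The second condition follows from the first with $\delta=2^{d+1}-1$ (Assouad 1983). Set
$$\beta=\limsup_{t\to0}\frac{LK(t)}{Lt^{-1}}\in[0,1],\qquad\theta=\beta+(1-\beta)\delta,\qquad c_d=e(d+1)(2e)^d.$$

The first inequality compares $N$ with $K$ in both directions.

**Theorem 2.1.** (i) *If $\mathscr C$ has dimension at most $d$, then $N(t)\le c_dK(t)^d$ for $0<t\le1$.*

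(ii) *For any $\rho$-totally bounded $\mathscr C$ and all $t,\varepsilon>0$,*
$$K(t)\le\pi(N(\varepsilon))+\frac{V(\varepsilon)}{t},\qquad\text{where }V(\varepsilon)=\sum_{j\ge0}2^{-j}\varepsilon\,N(2^{-j-1}\varepsilon).\tag{2.2}$$

**Corollary 2.2.** *Under* (2.1), $\limsup_{t\to0}\log N(t)/LK(t)\ge1/\theta$.

The second inequality takes the place of fullness.

**Proposition 2.3.** *Let $\mathscr F$ have dimension at most $d$ and consist of $N\ge2$ sets at positive mutual distances. For each $0<\lambda<1$ there are symmetric differences $\Delta_1,\dots,\Delta_M$ of distinct members of $\mathscr F$ such that $M\ge\lambda(N/c_d)^{1/d}$ and*
$$P\Big(\Delta_i\cap\bigcup_{j<i}\Delta_j\Big)\le\lambda P(\Delta_i)\quad\text{for all }i.$$

Theorem 2.1 (i) and Proposition 2.3 are proved by changing the law before applying a VC packing bound. This device appears in Alexander (1987, (3.1)). Kupavskii and Zhivotovskiy (2020) use a related change of law at several scales to construct ε-nets.

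## III. The Modulus of the Gaussian Limit

**Theorem 3.1.** *Under* (2.1), *$R$ is a.s. constant, and*
$$\Big(\frac{2}{d\,(\beta+(1-\beta)\delta)}\Big)^{1/2}\le R\le2d^{1/2}.\tag{3.1}$$

If $p_0>0$, then $LK(t)\sim Lt^{-1}$ and $\theta=1$. This gives the following.

**Corollary 3.2.** *If $\mathscr C$ has dimension at most $d$ and $P$ is not purely atomic on $\sigma(\mathscr C)$, then the lim sup in* (1.1) *lies between $(2/d)^{1/2}$ and $2d^{1/2}$.*

*Example 3.3.* Let $\mathscr C$ be any VC class that separates the positive integers. For a geometric or Poisson law, $LK(t)\sim LLt^{-1}$, so $(t\,LLt^{-1})^{1/2}$ is an exact modulus. If $P\{j\}$ is proportional to $j^{-a}$ with $a>1$, then $LK(t)\sim a^{-1}Lt^{-1}$, and the order in (1.1) cannot be improved. □

Both ends of (3.1) are attained.

**Theorem 3.4.** *Let $d\ge2$, let $\beta\in[0,1]$, and let $\delta$ be an integer with $1\le\delta<2^d$.*

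(i) *There are a class satisfying* (2.1) *and a discrete law, with this value of $\beta$, for which $R=(2/(d\theta))^{1/2}$.*

(ii) *There is another such pair for which $R=2d^{1/2}$.*

(iii) *There is a class of dimension at most $d$ that generates the Borel σ-field of $[0,1)$ and has $R=(2/d)^{1/2}$ under Lebesgue measure.*

For $d=1$, the conclusion of (iii) is Lévy's theorem. For $d=2$, the theorem of Keevash et al. (2019) says that (2.1) always holds with $\delta=3$. Hence the least value of $R$ over all laws and all classes of dimension two is exactly $3^{-1/2}$.

For $d\ge3$, Theorems 3.1 and 3.4 show that the infimum of $R$ has order $(d2^d)^{-1/2}$. They determine it within a factor $3/2$, but not exactly. For recent bounds on the largest possible dual exponent, see Džavoronok et al. (2026).

The next theorem describes what happens without the VC property. For a totally bounded class put
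$$R_0=\limsup_{\rho\to0}\frac{|G_P(C)-G_P(D)|}{(\rho\,LL\rho^{-1})^{1/2}}.$$

**Theorem 3.5.** (i) *If $\mathscr C$ is totally bounded and $p_0>0$, then $R_0\ge2^{1/2}$ a.s.*

(ii) *Equality holds for some totally bounded class that generates the Borel σ-field of $[0,1)$, under Lebesgue measure.*

(iii) *Every class that is not VC has a countable subclass which, for some discrete law, is totally bounded, is infinite modulo null sets, and has $R=0$.*

Thus positivity of $R$, for all laws and all such subclasses, characterizes VC classes.

## IV. The Modulus of the Empirical Process

Following Alexander (1987), we restrict the size of the increments to a window. Define
$$\omega_n=\sup\Big\{\frac{|\nu_n(C)-\nu_n(D)|}{q(\rho(C,D))}:C,D\in\mathscr C,\ \gamma_n\le\rho(C,D)\le\alpha_n\Big\},$$
with $\sup\emptyset=0$. We assume
$$\gamma_n\downarrow0,\quad\alpha_n\downarrow0,\quad n\alpha_n\uparrow,\quad2\gamma_n\le\alpha_n,\quad n\gamma_n/LK(\gamma_n)\to\infty.\tag{4.1}$$
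Some width is needed for a lower bound, since a window consisting of one point may contain no value of $\rho$.

Let $\ell(t)$ be the number of integers $k$ such that $[\gamma_n,\alpha_n]$ meets $(t/2,t]$ for some $2^{k-1}<n\le2^k$. For the upper bound we also assume
$$L\ell(t)=o(LK(t))\quad\text{as }t\to0.\tag{4.2}$$
This holds if $LLn=o(LK(\alpha_n))$. It also holds, whatever $K$ is, if $\gamma_n$ and $\alpha_n$ both have order $n^{-a}$ with $0<a<1$.

**Theorem 4.1.** *Assume* (2.1) *and* (4.1). *Then*
$$\limsup_n\omega_n\ge(2/(d\theta))^{1/2}\quad a.s.\tag{4.3}$$
*If* (4.2) *also holds, then $\limsup_n\omega_n\le2d^{1/2}$ a.s., and equality holds in* (4.3) *for the classes constructed in Theorem* 3.4 (i) *and* (iii).

In Alexander's terminology, $t(LK(t^2))^{1/2}$ is an asymptotic modulus of continuity for every VC class. It is at most his $\psi_0(t)=t(Lt^{-2})^{1/2}$. On windows satisfying (4.1), no function of smaller order is a modulus for any of the classes considered here.

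## V. The Ratio $P_n/P$ on Differences

Alexander (1987, Theorem 5.1) gave a cutoff for uniform convergence of $P_n/P$, with a converse for full classes. On the class of differences, the cutoff can be found without fullness and without a separate condition involving $LLn$. For any positive sequence $\gamma_n\to0$, put
$$T_n=\sup\Big\{\Big|\frac{P_n(C\triangle D)}{P(C\triangle D)}-1\Big|:C,D\in\mathscr C,\ \rho(C,D)\ge\gamma_n\Big\}.$$

**Theorem 5.1.** *Assume* (2.1).

(i) *If $n\gamma_n/LK(\gamma_n)\to\infty$, then $T_n\to0$ a.s.*

(ii) *If $n\gamma_n/LK(\gamma_n)$ is bounded, then $\limsup_nT_n>0$ a.s.*

(iii) *If $\limsup_nn\gamma_n/LK(\gamma_n)<1/(d\theta)$, then a.s., for infinitely many $n$, two members of $\mathscr C$ at distance at least $\gamma_n$ agree on all of $X_1,\dots,X_n$.*

## VI. Proofs of the Inequalities

Let $p(x)$ be the mass of the atom containing $x$, with $p(x)=0$ on the nonatomic part. Then
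$$K(t)=\int(p\vee t)^{-1}\,dP.$$
Hence $K$ is nonincreasing, $tK(t)$ is nondecreasing, and $1\le K(t)\le1/t$ on $(0,1]$. Since $\mathscr C$ is infinite modulo null sets, $K(t)\to\infty$ as $t\to0$. Consequently $LK(ut)\sim LK(t)$ for each fixed $u>0$. The letter $A$ denotes finite constants that may change from line to line.

We use the packing bound of Haussler (1995). For any law $Q$ and $0<\eta\le1$, a class of dimension at most $d$ whose members satisfy $Q(C\triangle D)\ge\eta$ pairwise has at most $c_d\eta^{-d}$ members.

*Proof of Theorem 2.1.* (i) Define a law $Q$ by $dQ=K(t)^{-1}(p\vee t)^{-1}dP$. Let $\Delta\in\sigma(\mathscr C)$ with $P(\Delta)\ge t$. Either $\Delta$ contains an atom of mass at least $t$, or $p<t$ a.e. on $\Delta$. In both cases $Q(\Delta)\ge1/K(t)$. Now apply Haussler's bound.

(ii) Let $\mathscr N_j$ be a maximal $2^{-j}\varepsilon$-separated subclass. Assign to each member of $\mathscr N_{j+1}$ a parent in $\mathscr N_j$ at distance less than $2^{-j}\varepsilon$. Let $U$ be the union of all symmetric differences between members and their parents. Then $U\in\sigma(\mathscr C)$ and $P(U)\le V(\varepsilon)$.

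Off $U$, every member of $\bigcup_j\mathscr N_j$ agrees with a member of $\mathscr N_0$. This union is dense and $\mathscr N_0$ is finite, so the same is true a.e. for every member of $\mathscr C$. Thus $U^c$ is, up to a null set, a union of at most $\pi(N(\varepsilon))$ atoms. Each contributes at most 1 to $K(t)$, while $U$ contributes at most $P(U)/t$. □

*Proof of Corollary 2.2.* Let $a_0=\limsup_{t\to0}\log N(t)/Lt^{-1}$. If $a_0\ge1$, the claim follows from $K(t)\le1/t$ and $\theta\ge1$. Otherwise fix $a\in(a_0,1)$, so that $\varepsilon^aN(\varepsilon)\to0$.

Suppose $\beta>0$. By (2.2),
$$K(t)\le A(\varepsilon^{-a\delta}+\varepsilon^{1-a}/t).$$
Choosing $\varepsilon^{1-a+a\delta}=t$ gives $\beta\le a\delta/(1-a+a\delta)$, which rearranges to $\beta\le a\theta$. Let $a\downarrow a_0$. The lim sup in the corollary is then at least $a_0/\beta\ge1/\theta$.

Suppose $\beta=0$, so that $\theta=\delta$. There are arbitrarily small $\varepsilon$ such that $s^aN(s)\le2\varepsilon^aN(\varepsilon)$ for all $s\le\varepsilon$. For these values $V(\varepsilon)\le A\varepsilon N(\varepsilon)$, and (2.2) gives $K(\varepsilon)\le AN(\varepsilon)^\delta$. □

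*Proof of Proposition 2.3.* Examine the differences of all pairs in order of increasing probability. Keep a difference $\Delta$ if its intersection with the union of those already kept has probability at most $\lambda P(\Delta)$. Let $\Delta_1,\dots,\Delta_M$ be the sets kept, and put
$$Q=M^{-1}\sum_iP(\,\cdot\mid\Delta_i).$$
A kept difference has $Q(\Delta)\ge1/M$. If $\Delta$ was rejected, sum over the sets kept before it. None is larger than $\Delta$, so
$$MQ(\Delta)\ge\sum_i\frac{P(\Delta\cap\Delta_i)}{P(\Delta)}>\lambda.$$
Haussler's bound gives $N\le c_d(M/\lambda)^d$. □

## VII. Proofs of the General Results

Write $G_P(C)=W(C)-P(C)W(X)$, where $W$ is white noise on $L^2(P)$. The increments of $G_P$ and $W$ differ by $O(\rho)$, so either may be used to compute $R$ or $R_0$. In an orthonormal expansion of $W$, finitely many terms contribute $O(\rho^{1/2})$ to an increment. Hence $R$ and $R_0$ are a.s. constant by the zero-one law. We write $S_n(f)=\sum_{i\le n}(f(X_i)-Pf)$.

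We begin with the lower bounds. For an ordered family of differences $\Delta_i=C_i\triangle D_i$, put
$$\rho_i=P(\Delta_i),\quad f_i=1_{C_i}-1_{D_i},\quad\Delta_i'=\Delta_i\setminus\bigcup_{j<i}\Delta_j,\quad\Delta_i''=\Delta_i\setminus\Delta_i'.$$

**Lemma 7.1.** *Under* (2.1) *there are $t_k\to0$ and, for each $k$, a family of $M_k$ differences of members of $\mathscr C$ such that*
$$M_k\ge K(t_k)^{1/(d\theta)-o(1)},\quad\min_i\rho_i\ge t_k,\quad\max_i\rho_i\to0,\quad P(\Delta_i'')\le\frac{\rho_i}{(LK(t_k))^2}.$$

*Proof.* By Corollary 2.2 there are $t_k$-separated subclasses of size at least $K(t_k)^{1/\theta-o(1)}$. Let $\varepsilon_k\to0$ so slowly that $N(\varepsilon_k)=K(t_k)^{o(1)}$. Some ball of radius $\varepsilon_k$ still contains $K(t_k)^{1/\theta-o(1)}$ members of the $k$th subclass. Apply Proposition 2.3 to them with $\lambda=(LK(t_k))^{-2}$. □

The next lemma is a simple form of the stopping argument in Alexander (1987, Sect. VII). By a *noise* we mean either $W$ or a Poisson process on $(0,\infty)\times X$. In both cases the restrictions over disjoint subsets of $X$ are independent.

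**Lemma 7.2.** *Suppose the event $E_i$ depends only on the noise over $\Delta_i'$, and $F_i$ only on the noise over $\Delta_i''$. Then*
$$\mathbb P\Big(\bigcup_i(E_i\cap F_i)\Big)\ge\Big(1-\exp\Big(-\sum_i\mathbb P(E_i)\Big)\Big)\min_i\mathbb P(F_i).$$

*Proof.* The $E_i$ are independent, and $F_i$ is independent of $(E_j)_{j\ge i}$. Decompose according to the largest $i$ for which $E_i$ occurs. □

Suppose that, for the families of Lemma 7.1 and all large $k$,
$$\mathbb P(E_i)\ge K(\rho_i)^{-c}\text{ for a fixed }0<c<1/(d\theta),\qquad\min_i\mathbb P(F_i)\to1.\tag{7.1}$$
Since $K(\rho_i)\le K(t_k)$, the bound in Lemma 7.2 then tends to 1. Thus a.s. some $E_i\cap F_i$ occurs for infinitely many $k$. All $o(1)$ terms in the following applications are uniform in $i$.

*Proof of the lower bound in Theorem 3.1.* Fix $z>0$ with $z^2/2<1/(d\theta)$. Take
$$E_i=[W(f_i1_{\Delta_i'})\ge zq(\rho_i)],\qquad F_i=[|W(f_i1_{\Delta_i''})|\le\rho_i^{1/2}].\tag{7.2}$$
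Then $\mathbb P(E_i)=K(\rho_i)^{-z^2/2+o(1)}$, and $\mathbb P(F_i)\to1$ by Chebyshev's inequality. So (7.1) holds. On $E_i\cap F_i$ we have $W(f_i)\ge(z-o(1))q(\rho_i)$, whence $R\ge z$. □

*Proof of* (4.3). Let $\Pi$ be a unit rate Poisson process independent of the sample. Marking its arrival times with $X_1,X_2,\dots$ gives a Poisson noise. Put
$$Z_n(f)=\sum_{l\le\Pi(n)}f(X_l)-nPf.$$

Let $v_j=(4/5)^j$, and let $n(j)$ be the least $n$ with $\alpha_n\le5v_j/4$. By (4.1), $\alpha_m\sim5v_j/4$ whenever $m\sim n(j)$. For such $m$ and large $j$, the window $[\gamma_m,\alpha_m]$ contains $(v_{j+1},v_j]$. Chebyshev's inequality and Borel-Cantelli also give, a.s.,
$$|\Pi(n(j))-n(j)|\le j\,n(j)^{1/2}\quad\text{for all large }j.\tag{7.3}$$

If $\rho_i\in(v_{j+1},v_j]$, put $n_i=n(j)$. Define $E_i,F_i$ by (7.2), with $n_i^{-1/2}Z_{n_i}$ in place of $W$. The variable $Z=Z_{n_i}(f_i1_{\Delta_i'})$ is a difference of independent centered Poisson variables, with total variance $v\sim n_i\rho_i$. The classical moderate deviation estimate gives
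$$\log\mathbb P[Z\ge xv^{1/2}]\sim-x^2/2\qquad\text{when }x\to\infty,\ x^2=o(v).$$
It applies here because $n_i\rho_i/LK(\rho_i)\to\infty$ by (4.1). Hence (7.1) holds as before.

On $E_i\cap F_i$, take $m=\Pi(n_i)\sim n_i$. Then $\rho_i$ lies in the $m$th window. By (7.3),
$$S_m(f_i)=Z_{n_i}(f_i)+O(n_i^{1/2}\rho_iL\rho_i^{-1})\ge(z-o(1))m^{1/2}q(\rho_i).$$
Since $\min_in_i\to\infty$, this proves (4.3). □

*Proof of Theorem 5.1* (ii) *and* (iii). Fix $c_0>\limsup_nn\gamma_n/LK(\gamma_n)$. Observe $\Delta_i$ in the same Poisson noise up to time $n_i=c_0LK(\rho_i)/\rho_i$. Since $t/LK(t)$ is increasing, a.s. $\rho_i\ge\gamma_{\Pi(n_i)}$ for all $i$ once $k$ is large.

For (ii), choose $\eta>0$ with $c_0\eta^2<1/(d\theta)$. Let $E_i$ be the event that $\Delta_i'$ receives at least $(1+\eta)n_i\rho_i$ points, and let $F_i$ be the sure event. The Poisson large deviation rate is $(1+\eta)\log(1+\eta)-\eta\le\eta^2/2$. So (7.1) holds with $c=c_0\eta^2$, and $\limsup_nT_n\ge\eta$.

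For (iii), take $c_0<1/(d\theta)$. Let $E_i$ and $F_i$ be the events that $\Delta_i'$ and $\Delta_i''$, respectively, receive no point. For large $k$ we have $\mathbb P(E_i)\ge K(\rho_i)^{-c_0}$ and $\mathbb P(F_i^c)\le c_0/LK(t_k)$. Again (7.1) holds. □

*Proof of Theorem 3.5* (i). We may assume $R_0<\infty$. By total boundedness, the supremum of
$$|W(C)-W(D)|/(\rho\,LL\rho^{-1})^{1/2}$$
over all pairs with $\rho>0$ is then a.s. finite. Being a Gaussian supremum, it is integrable. Sudakov's inequality now shows that an $s/2$-separated subset of a ball of radius $s$ has at most $\exp(A\,LLs^{-1})$ members. (For both facts, see Ledoux and Talagrand 1991, Chap. 3.) Therefore
$$\log N(s/2)-\log N(s)\le A\,LLs^{-1}.$$

Multiply (2.2) by $t$ and let $t\to0$. This gives $V(\varepsilon)\ge p_0$ for all $\varepsilon$, so $N(t)>t^{-1/2}$ for arbitrarily small dyadic $t$. For such $t$, at least $Lt^{-1}/(A\,LLt^{-1})$ dyadic values $s>t$ satisfy $N(s/2)>N(s)$. Each supplies a difference with probability in $[s/2,s)$.

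Discard the larger half of these differences. Keep every $\lceil LLt^{-1}\rceil$th of the rest, in increasing order of probability. We obtain at least $(Lt^{-1})^{1-o(1)}$ differences with
$$\rho_i\ge t,\qquad\max_i\rho_i\to0,\qquad P(\Delta_i'')\le\sum_{j<i}\rho_j=o(\rho_i).$$
Use (7.2) with $(\rho_iLL\rho_i^{-1})^{1/2}$ in place of $q(\rho_i)$. Then $\mathbb P(E_i)\ge(Lt^{-1})^{-z^2/2-o(1)}$. Lemma 7.2 gives $R_0\ge z$ for every $z<2^{1/2}$. □

We turn to the upper bounds. Call $t=2^{-j}$, $j\ge0$, *occupied* if some set in $\sigma(\mathscr C)$ has probability in $(t/2,t]$. Such a set lies a.e. in $[p\le t]$, so
$$K(t)-K(2t)\ge P[p\le t]/(2t)\ge1/4.$$
Thus $K$ is at least $i/4$ at the $i$th occupied value, and
$$\sum_{t\text{ occupied}}K(t)^{-a}<\infty\quad\text{for every }a>1.\tag{7.4}$$

**Lemma 7.3.** *Let $\mathscr D\subset\sigma(\mathscr C)$ be a countable VC class. There is a constant $B$, depending only on its dimension, such that for $t\le1$ and $LK(t)\le x\le nt$,*
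$$\mathbb P\Big[\max_{m\le n}\ \sup_{D\in\mathscr D,\,P(D)\le t}|S_m(D)|>B(ntx)^{1/2}\Big]\le9e^{-2x}.$$
*For $x\ge LK(t)$, the same bound holds for the event $[\sup|G_P(D)|>B(tx)^{1/2}]$.*

*Proof.* Write $\|S_m\|$ for the inner supremum. Suppose the members of a VC class have probability at most $t$ and lie in a common set of probability at most $gt$. Then
$$\mathbb E\|S_n\|\le A\big((ntLg)^{1/2}+Lg\big),$$
with $A$ depending only on the dimension (Giné and Koltchinskii 2006, Theorem 3.1). Here the common set is $[p\le t]$, and we may take $g=K(t)$.

Talagrand's concentration inequality, in the form of Bousquet (2002), gives
$$\mathbb P\big[\|S_n\|>2\mathbb E\|S_n\|+(2nty)^{1/2}+2y\big]\le e^{-y}.$$
Take $y=2x$ and apply the inequality of Montgomery-Smith (1993),
$$\mathbb P[\max_{m\le n}\|S_m\|>30z]\le9\,\mathbb P[\|S_n\|>z].$$
For $G_P$, let $n\to\infty$ on finite subclasses and then exhaust $\mathscr D$. □

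*Proof of Theorem 5.1* (i). Let $\mathscr D$ be the class of differences, and fix $0<\eta<1$. Apply Lemma 7.3 with $x=\eta2^kt$ to each occupied $t$ and each $n=2^k$ with $\eta2^kt\ge LK(t)$. For fixed $t$ the probabilities sum to at most $AK(t)^{-2}$. By (7.4), a.s. only finitely many of these events occur.

Let $2^{k-1}<m\le2^k$, and let $D\in\mathscr D$ satisfy $P(D)\ge\gamma_m$ and $P(D)\in(t/2,t]$. For large $m$ the hypothesis gives $\eta2^kt\ge LK(t)$. Hence $\limsup_mT_m\le4B\eta^{1/2}$. Let $\eta\to0$. □

The following proposition serves both for general classes and for the examples.

**Proposition 7.4.** *Let $\mathscr C$ and $\mathscr B\subset\sigma(\mathscr C)$ be countable VC classes, and let $\kappa>0$. Suppose that for each $u\in(0,1/2)$ there is a sequence $h_1,h_2,\dots$ of differences of two indicators of members of $\mathscr B$, with the following property. Whenever $\rho=\rho(C,D)>0$ is small enough,*
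$$P[1_C-1_D\ne h_m]\le u\rho\quad\text{for some }m\le K(\rho)^{\kappa+u}.\tag{7.5}$$
*Then $R\le(2\kappa)^{1/2}$. Under* (4.1) *and* (4.2), *also $\limsup_n\omega_n\le(2\kappa)^{1/2}$ a.s.*

*Proof.* Fix $u$. Consider a small occupied $t$, the pairs with $\rho\in(t/2,t]$, and one of the $\ell(t)$ relevant time blocks $(2^{k-1},2^k]$. By (4.1), $2^kt/LK(t)\to\infty$ as $t\to0$, uniformly over these blocks.

The remainder $1_C-1_D-h_m$ takes its nonzero values $\pm1,\pm2$ on sets of probability at most $ut$. These sets belong to a VC subclass of $\sigma(\mathscr C)$ that does not depend on $u$. Apply Lemma 7.3 at scale $ut$, with $x=LK(ut)$. The failure probabilities are summable, because $\sum_t\ell(t)K(t)^{-2}<\infty$ by (4.2) and (7.4). So a.s. the remainder eventually contributes at most
$$6\cdot2^{1/2}Bq(ut)\le(12B+o(1))u^{1/2}q(\rho)$$
to $|\nu_n(C)-\nu_n(D)|$.

An index $m$ used at scale $t$ satisfies $m\le(2K(t))^{\kappa+u}$ and $|Ph_m^2-\rho|\le u\rho$. In particular, each $m$ is used at no more than three scales. Put $z^2=2(\kappa+3u)$. Split each time block into $O(1/u)$ pieces whose endpoints have ratio at most $1+u$. For a piece with right endpoint $n'$ and small $t$, the maximal form of Bernstein's inequality gives
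$$\mathbb P\Big[\max_{n\le n'}|S_n(h_m)|>(1+u)z\big(n'Ph_m^2\,LK(t)\big)^{1/2}\Big]\le2K(t)^{-\kappa-3u}.$$
Eventually $\ell(t)\le K(t)^u$. The sum over all scales, pieces and indices is therefore at most
$$A\sum_mm^{-(\kappa+2u)/(\kappa+u)}<\infty.$$
Hence $\limsup_n\omega_n\le(1+u)^2z+12Bu^{1/2}$ a.s. Let $u\to0$.

For $G_P$, omit the time blocks and replace Bernstein's inequality by the normal tail bound. □

*Proof of the upper bounds in Theorems 3.1 and 4.1.* Choose nested maximal $2^{-j}$-separated subclasses of $\mathscr C$. List the differences of indicators of their members, putting the pairs from coarser subclasses first. Approximating both $C$ and $D$ within $u\rho/2$ requires an index at most
$$N(u\rho/4)^2\le c_d^2(4K(\rho)/u)^{2d},$$
by Theorem 2.1 (i). So (7.5) holds with $\mathscr B=\mathscr C$ and $\kappa=2d$. □

## VIII. Proofs for the Examples

For a discrete law and $0<a\le1$ we have $K(t)\le t^{-a}\sum_jp_j^a$. Thus
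$$\sum_jp_j^a<\infty\quad\text{implies}\quad\limsup_{t\to0}LK(t)/Lt^{-1}\le a.\tag{8.1}$$

*Proof of Theorem 3.4* (ii). Take disjoint groups of $m_s=2^{2^s}$ points, $s\ge1$. Give each point of group $s$ mass $v_s=c2^{-s}m_s^{-1/\beta}$, where $c$ normalizes the law and $1/\beta$ is replaced by $s$ if $\beta=0$. The masses of successive groups decrease by a factor of at least 2, so $m_s\le K(v_s)\le3m_s$. With (8.1), this shows that the law has the required value of $\beta$.

Let $\mathscr C$ consist of all sets with at most $d$ points. It has dimension $d$, and $\pi(n)\le dn+1$. In group $s$, let $C$ and $D$ comprise the points with the $d$ largest and the $d$ smallest values of $W$. Then $\rho=2dv_s$, and
$$W(C)-W(D)\sim2d(2v_s\log m_s)^{1/2}\quad\text{in probability}.$$
Hence $R\ge2d^{1/2}$. □

The remaining examples share one construction. Each member has a light part, which enlarges the σ-field, and heavier *markers*, which dominate every increment. There will be far fewer markers than members.

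A *block* has integer parameters $d,J,b$ and $r\ge8$, and a mass parameter $\tau$. Put $H=dJ$. Its members are indexed by the $N=b^H$ words $w\in\{1,\dots,b\}^H$. For $1\le l\le H$, the marker $I_l(w)$ is a set of probability $\tau r^{H-l}$ that depends only on the data
$$(l;\ w_l,w_{l-d},w_{l-2d},\dots).$$
Different data give disjoint markers, so there are at most $Hb^J$ markers. Note that
$$I_{l'}(w)\text{ determines }I_l(w)\quad\text{if }l\le l'\text{ and }l\equiv l'\pmod d.\tag{8.2}$$
The members of the block are
$$C_w=Y_w\cup I_1(w)\cup\dots\cup I_H(w),$$
where $Y_w$ is disjoint from the markers of the block and $P(Y_w)\le\tau/r$.

Our classes are unions of blocks $s=1,2,\dots$, with all markers disjoint, $r_s\to\infty$, and
$$\tau_{s+1}r_{s+1}^{H_{s+1}}\le\tau_s/r_s.\tag{8.3}$$
Let $\mathscr H_s$ consist of the functions $\pm1_I$, for markers $I$ of block $s$, and the functions $1_I-1_{I'}$, where the data of $I$ and $I'$ differ only in $w_l$. Dropping the subscript $s$ from the parameters, we have
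$$|\mathscr H_s|\le2Hb^{J+1}.\tag{8.4}$$

Let $C\ne D$, and let $s$ be the earlier of their two blocks. There are $h\in\mathscr H_s$ and a marker mass $t$ of block $s$ such that
$$Ph^2\in\{t,2t\},\qquad P[1_C-1_D\ne h]\le4t/r_s.\tag{8.5}$$
Indeed, if both sets belong to block $s$, use the two markers at the first position where their words differ. Otherwise use the first marker of the set from block $s$, together with (8.3). In particular $t/2\le\rho\le5t/2$, so $\rho\to0$ forces $s\to\infty$.

For fixed $d$, we derive the parameters of block $s$ from a large real number $x=x_s$:
$$b=\lceil x\rceil,\quad r=\lceil\log x\rceil,\quad J=\lfloor x/(d\log b)\rfloor,\quad\varepsilon=(\log x)^{-1/2}.\tag{8.6}$$
Then $0\le x-\log N=O(\log x)$ and $H\log r=o(\varepsilon x)$. We always take $x_1$ sufficiently large and $x_{s+1}\ge x_s+1$. By (8.4),
$$\log|\mathscr H_1\cup\dots\cup\mathscr H_s|\le(1/d+o(1))x_s.$$

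Suppose now that the markers belong to $\sigma(\mathscr C)$, and that
$$LK(t)\ge(\theta-o(1))x_s\quad\text{for all marker masses }t\text{ of block }s.\tag{8.7}$$
The markers, together with the empty set, form a VC class. By (8.5), Proposition 7.4 applies with $\kappa=1/(d\theta)$. Once (2.1) and the value of $\beta$ are checked, this gives equality in the lower bounds of both Theorem 3.1 and Theorem 4.1.

*Proof of Theorem 3.4* (i). Use (8.6), with
$$x_{s+1}=(\delta/\theta+\varepsilon_s)x_s,\qquad\log\tau_s^{-1}=\begin{cases}(1+\varepsilon_s)\theta x_s/\beta&\text{if }\beta>0,\\x_s^2&\text{if }\beta=0.\end{cases}$$
Since $1\le\theta\le\delta$, we have $\log(\tau_s/\tau_{s+1})\ge\varepsilon_sx_s$. This gives (8.3).

Each marker is a single point. For every set of $\delta$ words in block $s$, add a *light point* of mass
$$v_s=\tau_sN_s^{1-\delta}/r_s,$$
and put it in $Y_w$ for exactly those $\delta$ words. (This is the standard family without Venn diagrams; see Keevash et al. 2019.) Then $P(Y_w)\le\tau_s/r_s$. Block $s$ has total mass at most $2e^{-\varepsilon_sx_s}$. We place the unused mass on one further point.

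Different markers correspond to different sets of words, and each belongs to more than $\delta$ members. Hence $\mathscr C$ separates points.

*Dimension.* Every point of a shattered set of size $d+1$ lies in at least $2^d>\delta$ members, so it is a marker. All these markers belong to one block, and two have levels congruent modulo $d$. By (8.2), those two cannot be shattered. So the dimension is at most $d$.

*Dual exponent.* Fix $n$ members. The light points give $O(n^\delta)$ membership patterns. The patterns of markers whose levels lie in one residue class are pairwise nested or disjoint, so there are at most $2n$ of them. Thus (2.1) holds.

*The function $K$.* We have
$$K(t)\ge\binom{N_s}{\delta}\min(1,v_s/t).\tag{8.8}$$
Let $t$ be a marker mass of block $s+1$. If $\beta>0$, the identity $\theta/\beta+\delta-1=\delta/\beta$ shows that $\log v_s^{-1}$ and $\log t^{-1}$ are both $(\delta/\beta+o(1))x_s$. If $\beta=0$, then $t\le v_s$, because $x_{s+1}^2-x_s^2\ge2\varepsilon_sx_s^2$. In either case (8.8) gives
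$$LK(t)\ge(\delta-o(1))x_s=(\theta-o(1))x_{s+1},$$
which is (8.7).

Taking $t=v_s$ in (8.8) shows that $\limsup LK(t)/Lt^{-1}\ge\beta$. Conversely, let $\beta<a\le1$. Block $s$ contributes at most
$$N_s^\delta v_s^a+e^{(1/d+o(1))x_s}\tau_s^a$$
to $\sum_jp_j^a$. This decays exponentially in $x_s$, so (8.1) gives the reverse inequality. □

*Proof of Theorem 3.4* (iii). Use (8.6), with $x_{s+1}=2x_s$ and $\tau_s=2x_s/N_s$. Then (8.3) holds. Since $d\ge2$, the markers have total mass $1-a_0<1$. Lay them out as consecutive half-open intervals filling $[a_0,1)$, with block $s$ occupying $[a_{s-1},a_s)$.

Let the $N_s$ sets $Y_w$ of block $s$ partition $[0,a_{s-1})$ into half-open intervals of length at most $2/N_s$. Require their endpoints to include all endpoints used in earlier blocks. This is possible because there are fewer than $N_s/4$ earlier endpoints.

For $0<y<1$, the union of those $C_w$ in block $s$ with $Y_w\subset[0,y)$ converges pointwise to $[0,y)$. Hence $\sigma(\mathscr C)$ is the Borel σ-field, $K(t)=1/t$ and $\theta=1$. The marker masses of block $s$ are $e^{-(1+o(1))x_s}$, which gives (8.7).

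It remains to bound the dimension. Suppose that $S$ is shattered and $|S|=d+1\ge3$. The traces of $\mathscr C$ on a single marker, or on $[0,a_0)$, are intervals. So $S$ is not contained in any one of these sets.

Let $\max S\in[a_{s-1},a_s)$. Members of earlier blocks miss $[a_{s-1},a_s)$. A member of a later block meets $[0,a_s)$ within a single marker or within $[0,a_0)$. If $S$ had a point $y<a_{s-1}$, every member containing both $y$ and $\max S$ would therefore belong to block $s$. There is at most one such member, since the $Y_w$ are disjoint, whereas shattering requires at least two. So $S$ lies in the markers of block $s$.

Choose distinct $y,y'\in S$ whose markers have levels $l\le l'$ congruent modulo $d$, taking them in the same marker if possible. Both $S$ and $S\setminus\{y\}$ then meet at least two markers. Both traces must therefore come from block $s$. They contain $y'$ and differ at $y$, which contradicts (8.2). □

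*Proof of Theorem 3.5* (ii) *and* (iii). We now let $d$ vary with the block. Take
$$x_{s+1}=2x_s,\quad r=\lceil\log x\rceil,\quad b=r^4,\quad J=1,\quad d=H=\lfloor x/\log b\rfloor.$$
Then $\log N\sim x$, $N\le e^x$, $r^H=N^{1/4}$ and $|\mathscr H_s|\le x_s^{1+o(1)}$. Suppose that
$$P(Y_w)\le2\tau_s/x_s\ \text{ in block }s,\qquad\tau_{s+1}r_{s+1}^{H_{s+1}}\le\tau_s/x_{s+1}.\tag{8.9}$$
The class is totally bounded, since the blocks are finite and the probabilities of their members tend to 0.

Fix $\eta>0$. By the normal tail bound and Borel-Cantelli, a.s. for all large $s$,
$$|W(h)|\le((2+\eta)Ph^2\log x_s)^{1/2}\ \text{ for }h\in\mathscr H_s,\qquad|W(Y_w)|\le3\tau_s^{1/2}\ \text{ in block }s.$$
Consider a pair as in (8.5). Its lighter markers in block $s$ contribute $O((t\log x_s/r_s)^{1/2})$ to the increment. The sets $Y_w$ contribute $O(t^{1/2})$. By (8.9), so does an entire member of a later block. Hence a.s., uniformly over pairs whose earlier block is $s$,
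$$|W(C)-W(D)|\le((2+o(1))\rho\log x_s)^{1/2}.\tag{8.10}$$

For (ii), take $\tau_s=2x_s/N_s$ and use the interval layout from the preceding proof. Then (8.9) holds, and the class generates the Borel σ-field. Also $LL\rho^{-1}\sim\log x_s$, so (8.10) gives $R_0\le2^{1/2}$.

For (iii), let $\mathscr D_0$ be the given class. Inductively choose a set $F_s$ of $H_sb_s+N_s$ points shattered by $\mathscr D_{s-1}$. A finite union of VC classes is VC. So there is a subclass $\mathscr D_s\subset\mathscr D_{s-1}$, not VC, whose members have a common trace $U_s$ on $F_s$. The sets $F_s$ are necessarily disjoint.

Use the points of $F_s$ as the markers of block $s$ and as one private point for each word. Give each private point mass $\tau_s/x_s$. Let $\tau_s$ decrease so fast that both $P(F_{s+1})$ and $\tau_{s+1}r_{s+1}^{H_{s+1}}$ are at most $\tau_s/x_{s+1}$. Multiply all $\tau_s$ by a common constant to make $P$ a law.

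Put $U=\bigcup_sU_s$. For each word of block $s$, choose $C_w'\in\mathscr D_{s-1}$ so that $(C_w'\triangle U)\cap F_s$ consists of the markers and the private point of $w$. The set $C_w'\triangle U$ misses the earlier $F_j$, and its part in the later $F_j$ has mass at most $\tau_s/x_s$. Thus the sets $C_w'\triangle U$ form blocks satisfying (8.9).

Taking symmetric differences with $U$ changes neither $\rho$ nor the joint law of the increments of $W$. So the subclass $\{C_w'\}$ is totally bounded and satisfies (8.10). It separates the $N_s$ private points of block $s$. For each marker mass $t$ of that block, therefore,
$$K(t)\ge N_s/(x_sr_s^{H_s})=e^{(3/4+o(1))x_s}.$$
Since $\log x_s=o(x_s)$, (8.10) gives $R=0$. □
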